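# A short proof of oracle efficiency for the kernel estimator of the autoregressive error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Cheng and Yang [*Ann. Statist.* **42** (2014) 654–668] proved that the kernel distribution estimator computed from Yule–Walker residuals is uniformly within $o_p(n^{-1/2})$ of the one computed from the true errors. We prove their theorem by applying one elementary second-moment inequality twice. The argument treats the whole real line at once and needs no discretization, truncation, mixing or higher moments. It gives the sharper rate $O_p\{(nh)^{-1}\}$, where $h$ is the bandwidth, for any errors with finite variance and a bounded density. The simultaneous confidence band follows, also with a data-driven bandwidth.

## 1. Introduction

Let $X_{1-p},\dots,X_n$ be observations from a stationary causal autoregression
$$
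X_t=\boldsymbol\phi^T\mathbf X_{t-1}+Z_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p})^T .
$$
The errors $Z_t$ are i.i.d. with mean zero, variance $\sigma^2$, density $f$ and distribution function $F$. Prediction intervals depend on the quantiles of $F$, so one wishes to estimate $F$ although the errors are not observed.

The Yule–Walker estimator of $\boldsymbol\phi$ is $\hat{\boldsymbol\phi}=\hat{\boldsymbol\Gamma}_p^{-1}\hat{\boldsymbol\gamma}_p$, where
$$
\hat{\boldsymbol\Gamma}_p=\{\hat\gamma(r-s)\}_{r,s=1}^p,\qquad
\hat{\boldsymbol\gamma}_p=\{\hat\gamma(r)\}_{r=1}^p,\qquad
\hat\gamma(l)=n^{-1}\sum_{i=1-p}^{n-|l|}X_iX_{i+|l|}.
$$
The residuals are $\hat Z_t=X_t-\hat{\boldsymbol\phi}^T\mathbf X_{t-1}$. Given a kernel $K$ and a bandwidth $h=h_n>0$, put $K_h(u)=h^{-1}K(u/h)$ and
$$
\hat F(z)=n^{-1}\sum_{t=1}^n\int_{-\infty}^{z-\hat Z_t}K_h(u)\,du,\qquad
\tilde F(z)=n^{-1}\sum_{t=1}^n\int_{-\infty}^{z-Z_t}K_h(u)\,du. \tag{1.1}
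$$
Write $\hat F_n$ and $F_n$ for the empirical distribution functions of the residuals and of the errors, and let $d(F_1,F_2)=\|F_1-F_2\|_\infty$.

The main theorem of Wang, Liu, Cheng and Yang [13] is the oracle property
$$
d(\hat F,\tilde F)=o_p(n^{-1/2}). \tag{1.2}
$$
Their proof expands $\hat F-\tilde F$ to third order and bounds the terms on a growing interval, using a Bernstein inequality for mixing sequences. The tails are treated separately, through a growth condition on $\max_t|X_t|$. Five of its lemmas are proved in a supplement.

Earlier work offers two other routes to (1.2). Boldin [2] proved that $d(\hat F_n,F_n)=o_p(n^{-1/2})$ when $F''$ is bounded. Koul [5] and Koul and Ossiander [6] treated positive, uniformly continuous densities; see also [7]. Because
$$
\hat F-\tilde F=K_h*(\hat F_n-F_n), \tag{1.3}
$$
these results imply (1.2), without the high moments assumed in [13]. This deduction, however, leaves all the work inside the theorem on $\hat F_n$. The usual proof of that theorem covers the parameter neighborhood by small balls and partitions the real line. It then controls the resulting martingales by chaining or a higher-moment inequality, and bounds the oscillation between grid points. Theorem 2.1 and the Appendix of [4] show the full scheme.

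The second route is the weighted $L^1$ expansion of residual-based density estimators due to Müller, Schick and Wefelmeyer [8]; see Lemma 2.1 of [9]. It assumes finite Fisher information and does not cover all the bandwidths of [13].

Our proof expands $\hat F-\tilde F$ to first order only. Each summand of the remainder is dominated by a single function that depends on the past and not on $\hat{\boldsymbol\phi}$, evaluated at $z-Z_t$. After centering, the kernel sums in the linear term and the dominating sum are martingales in a Hilbert space whose norm bounds the supremum norm. Orthogonality of martingale differences controls both.

The ingredients have precedents. Bounding a supremum by the $L^2$ norms of a function and its derivative is the classical Sobolev inequality. Wu [14, 15] combined such inequalities with martingale decompositions for dependent empirical processes, and Section 4 of [10] has a related passage from $L^2$ bounds to uniform bounds. Replacing an estimated shift by a predictable bound is the bracketing idea used for residual empirical processes [4, 5, 6]. What we add is the observation that, once the linear term is removed, a single bracket suffices and its Sobolev norm can be read off directly.

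Section 2 states the results, and Section 3 applies them to the kernel and bandwidth recommended in [13]. All proofs are in the Appendix.

## 2. Asymptotic results

The conditions of [13] are as follows, with $\beta\in(1/3,1]$.

- **(C1)** The density $f$ is Hölder continuous of order $\beta$, and $0<f\le C_f$.
- **(C2)** The process $\{X_t\}$ is strictly stationary, the $Z_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and $1-\phi_1z-\dots-\phi_pz^p\ne0$ for complex $|z|\le1$.
- **(C3)** The kernel $K\in C^2(\mathbb R)$ is a symmetric probability density vanishing outside $[-1,1]$.
- **(C4)** $n^{-3/8}\ll h\ll n^{-1/(2+2\beta)}$.
- **(C5)** $\mathrm E|Z_t|^{6+3\eta}<\infty$ for some $\eta>6/5$.
- **(C6)** $\max_{1\le t\le n}|X_t|=O_p(n^\gamma)$ for some $\gamma>0$.

Our basic estimate uses only (C2) and the following consequences of (C1) and (C3).

- **(C1′)** $f\le C_f$.
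- **(C3′)** The kernel $K$ is an absolutely continuous probability density with $K'\in L^1\cap L^2$.

**Theorem 1.** *Assume (C1′), (C2) and (C3′). For every bounded sequence of bandwidths $h=h_n>0$,*
$$
d(\hat F,\tilde F)=O_p\{(nh)^{-1}\}.
$$
*The same holds if $\hat{\boldsymbol\phi}$ is any estimator with $\hat{\boldsymbol\phi}-\boldsymbol\phi=O_p(n^{-1/2})$.*

Under (C4) we have $(nh)^{-1}=o(n^{-5/8})$, so the main theorem of [13] is an immediate consequence.

**Theorem 2.** *Assume (C1′), (C2), (C3′), and let $h$ be bounded with $n^{1/2}h\to\infty$. Then $d(\hat F,\tilde F)=o_p(n^{-1/2})$. In particular, this holds under (C1)–(C4).*

Since (C5) and (C6) are not needed, this contains Theorems 1 and 2 of [13], including their version for errors with exponential tails.

**Remark 1.** For densities that are merely bounded, the condition $n^{1/2}h\to\infty$ cannot be dropped. Section A.5 gives an example with $h=n^{-1/2}$ in which neither $d(\hat F,\tilde F)$ nor $d(\hat F_n,F_n)$ is $o_p(n^{-1/2})$. Thus Theorem 2 also covers error laws for which the unsmoothed result is false.

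Let $B$ be a Brownian bridge and $L_{1-\alpha}$ the $(1-\alpha)$-quantile of $\|B\|_\infty$. We recover the confidence band of [13].

**Corollary 1.** *Under (C1)–(C4), $d(\hat F,F_n)=o_p(n^{-1/2})$. Hence $\sqrt n(\hat F-F)\to_d B\circ F$, and for $\alpha\in(0,1)$,*
$$
P\bigl\{|\hat F(z)-F(z)|\le L_{1-\alpha}/\sqrt n\ \text{ for all }z\in\mathbb R\bigr\}\to1-\alpha .
$$

## 3. Implementation

The simulations in [13] use the quartic kernel $K(u)=\frac{15}{16}(1-u^2)^2I\{|u|\le1\}$ and the bandwidth $\hat h=\mathrm{IQR}\times n^{-1/3}$, where IQR is the interquartile range of the residuals. This kernel is not twice differentiable at $\pm1$, and this bandwidth is random. Theorem 1 extends to cover both choices.

**Corollary 2.** *(i) Assume (C1′) and (C2), and let $K$ be a compactly supported probability density with a Lipschitz derivative. For every bounded sequence $b=b_n>0$,*
$$
\sup_{h\ge b}d(\hat F,\tilde F)=O_p\{(nb)^{-1}\}.
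$$
*(ii) Assume (C1) with $\beta>1/2$, and (C2). Then the conclusions of Corollary 1 hold for the quartic kernel with bandwidth $\hat h$.*

## Appendix: Proofs

### A.1. Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, and constants $C$ do not depend on $n$ or $h$. Let $\mathcal F_t=\sigma(Z_s:s\le t)$. Under (C2), $X_t=\sum_{j\ge0}\psi_jZ_{t-j}$ with $\sum_j|\psi_j|<\infty$ ([3], Theorem 3.1.1). Hence $\mathbf X_{t-1}$ is square integrable and $\mathcal F_{t-1}$-measurable, while $Z_t$ is independent of $\mathcal F_{t-1}$.

Let $H$ be the separable Hilbert space of locally absolutely continuous functions $g$ with $g,g'\in L^2(\mathbb R)$, normed by
$$
\|g\|_H^2=h^{-1}\|g\|_2^2+h\|g'\|_2^2 .
$$
Translation preserves this norm, and replacing $g$ by $|g|$ does not increase it. Moreover,
$$
\|g\|_\infty\le\|g\|_H,\qquad \|K_h\|_H=\kappa/h, \tag{A.1}
$$
where $\kappa^2=\|K\|_2^2+\|K'\|_2^2$ is finite under (C3′). The equality follows by scaling. For the inequality, note that $g(z)^2-g(y)^2=\int_y^z2gg'\le\|g\|_H^2$, and let $y\to-\infty$ along a sequence on which $g(y)\to0$.

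**Lemma A.1.** *For $1\le t\le n$, let $g_t$ be an $\mathcal F_{t-1}$-measurable random element of $H$ with $\mathrm E\|g_t\|_H^2\le A^2$. Then*
$$
\mathrm E\Bigl\|n^{-1}\sum_{t=1}^n\{g_t(\cdot-Z_t)-g_t*f\}\Bigr\|_\infty\le An^{-1/2}.
$$

*Proof.* By independence, $\mathrm E\{g_t(\cdot-Z_t)\mid\mathcal F_{t-1}\}=g_t*f$. The summands $\xi_t=g_t(\cdot-Z_t)-g_t*f$ are therefore martingale differences in $H$, and $\mathrm E\|\xi_t\|_H^2\le\mathrm E\|g_t(\cdot-Z_t)\|_H^2\le A^2$. By (A.1) and orthogonality,
$$
\mathrm E\Bigl\|\sum_t\xi_t\Bigr\|_\infty^2\le\mathrm E\Bigl\|\sum_t\xi_t\Bigr\|_H^2=\sum_t\mathrm E\|\xi_t\|_H^2\le nA^2.\qquad\square
$$

The next lemma is textbook material ([3], Chapters 7 and 8). We include a proof for completeness.

**Lemma A.2.** *Under (C2), both $n^{-1}\sum_{t=1}^n\mathbf X_{t-1}$ and $\hat{\boldsymbol\phi}-\boldsymbol\phi$ are $O_p(n^{-1/2})$.*

*Proof.* By Minkowski's inequality, $\sum_tX_{t-r}=\sum_j\psi_j\sum_tZ_{t-r-j}$ has $L^2$ norm at most $\sigma\sqrt n\sum_j|\psi_j|$. This gives the first claim.

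For $0\le r,s\le p$, the sums $n\hat\gamma(r-s)$ and $\sum_{t=1}^nX_{t-r}X_{t-s}$ differ by at most $p$ products $X_iX_j$. Hence
$$
\hat{\boldsymbol\Gamma}_p(\hat{\boldsymbol\phi}-\boldsymbol\phi)=n^{-1}\sum_{t=1}^n\mathbf X_{t-1}Z_t+O_p(n^{-1})=O_p(n^{-1/2}),
$$
because the summands are orthogonal with second moment $\sigma^2\mathrm E|\mathbf X_0|^2$. By the ergodic theorem, $\hat{\boldsymbol\Gamma}_p\to_p\mathrm E\mathbf X_0\mathbf X_0^T$. This limit is nonsingular: if $a_r$ is the first nonzero entry of $\mathbf a$, then $\mathbf a^T\mathbf X_0$ is $a_rZ_{1-r}$ plus an independent variable, so it has positive variance. $\square$

### A.2. Proof of Theorem 1

Put $\Delta_t=Z_t-\hat Z_t=(\hat{\boldsymbol\phi}-\boldsymbol\phi)^T\mathbf X_{t-1}$. By (1.1), $\hat F-\tilde F=I_1+I_2$, where
$$
\begin{aligned}
I_1(z)&=(\hat{\boldsymbol\phi}-\boldsymbol\phi)^T\,n^{-1}\sum_{t=1}^n\mathbf X_{t-1}K_h(z-Z_t),\\
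I_2(z)&=n^{-1}\sum_{t=1}^n\int_0^{\Delta_t}\{K_h(z-Z_t+u)-K_h(z-Z_t)\}\,du .
\end{aligned}
$$

*The linear term.* For $1\le r\le p$, apply Lemma A.1 with $g_t=X_{t-r}K_h$ and $A=C/h$. Since $\|K_h*f\|_\infty\le C_f$,
$$
\Bigl\|n^{-1}\sum_tX_{t-r}K_h(\cdot-Z_t)\Bigr\|_\infty\le C_f\Bigl|n^{-1}\sum_tX_{t-r}\Bigr|+O_p(n^{-1/2}h^{-1}).
$$
As $h$ is bounded, Lemma A.2 gives $\|I_1\|_\infty=O_p\{(nh)^{-1}\}$.

*The remainder.* Fix $M>0$, put $\delta_t=Mn^{-1/2}|\mathbf X_{t-1}|$, and now take
$$
g_t(x)=\int_{-\delta_t}^{\delta_t}|K_h(x+u)-K_h(x)|\,du .
$$
This function is $\mathcal F_{t-1}$-measurable. On the event $\sqrt n|\hat{\boldsymbol\phi}-\boldsymbol\phi|\le M$ we have $|\Delta_t|\le\delta_t$ for all $t$, and so
$$
|I_2(z)|\le S(z):=n^{-1}\sum_{t=1}^ng_t(z-Z_t),\qquad z\in\mathbb R .
$$
As a function of $x$, the integrand defining $g_t$ has $H$-norm at most $2\kappa/h$. Its $L^1$ norm is at most $|u|\,\|(K_h)'\|_1=|u|\,\|K'\|_1/h$. Integrating over $u$ gives
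$$
\|g_t\|_H\le4\kappa\delta_t/h,\qquad \|g_t*f\|_\infty\le C_f\|g_t\|_1\le C_f\|K'\|_1\delta_t^2/h .
$$
Since $\mathrm E\delta_t^2=M^2\mathrm E|\mathbf X_0|^2/n$, Lemma A.1 yields
$$
\mathrm E\|S\|_\infty\le\frac{4\kappa(\mathrm E\delta_1^2)^{1/2}}{h\sqrt n}+\frac{C_f\|K'\|_1\,\mathrm E\delta_1^2}{h}\le\frac{C(M+M^2)}{nh}.
$$
By Markov's inequality, for every $\lambda>0$,
$$
P(nh\|I_2\|_\infty>\lambda)\le P(\sqrt n|\hat{\boldsymbol\phi}-\boldsymbol\phi|>M)+C(M+M^2)/\lambda .
$$
Taking $M$ and then $\lambda$ large shows that $\|I_2\|_\infty=O_p\{(nh)^{-1}\}$.

The only property of $\hat{\boldsymbol\phi}$ that we used is its rate. This proves Theorem 1, and with it Theorem 2. $\square$

### A.3. Proof of Corollary 1

It remains to compare $\tilde F$ with $F_n$. This step is known [11, 12], and we recall the argument. Let $U_n=\sqrt n(F_n-F)$. We have $\tilde F(z)=\int F_n(z-hu)K(u)\,du$ and $\int uK(u)\,du=0$. By (C1), $|F(z-hu)-F(z)+huf(z)|\le Ch^{1+\beta}$ for $|u|\le1$. Therefore
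$$
\sqrt n\,d(\tilde F,F_n)\le\sup_{|x-y|\le h}|U_n(x)-U_n(y)|+C\sqrt n\,h^{1+\beta}. \tag{A.2}
$$
Donsker's theorem for i.i.d. variables [1] states that $U_n\to_dB\circ F$. The limit has uniformly continuous paths, so the first term is $o_p(1)$ as $h\to0$. The second term tends to zero by (C4).

Together with Theorem 2, this gives $d(\hat F,F_n)=o_p(n^{-1/2})$. The other claims follow from Slutsky's theorem, since $\|B\circ F\|_\infty=\|B\|_\infty$ has a continuous distribution. $\square$

### A.4. Proof of Corollary 2

(i) The kernel $\Lambda(u)=e^{-|u|}/2$ satisfies (C3′), and $\Lambda_b$ has Fourier transform $(1+b^2s^2)^{-1}$. Thus $K_h=\{K_h-b^2(K_h)''\}*\Lambda_b$. For $h\ge b$, the first factor has $L^1$ norm at most $1+\|K''\|_1$. By (1.3),
$$
\sup_{h\ge b}d(\hat F,\tilde F)\le(1+\|K''\|_1)\,\|\Lambda_b*(\hat F_n-F_n)\|_\infty .
$$
Now apply Theorem 1 with kernel $\Lambda$ and bandwidth $b$.

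(ii) Finite variance gives $nP(|\mathbf X_0|>\varepsilon\sqrt n)\to0$ for every $\varepsilon>0$. Hence $\max_{1\le t\le n}|\mathbf X_{t-1}|=o_p(\sqrt n)$ and $\max_{1\le t\le n}|\Delta_t|=o_p(1)$. Corresponding order statistics of the residuals and the errors differ by at most $\max_t|\Delta_t|$. Since $f>0$, it follows that $\mathrm{IQR}\to_pq=F^{-1}(3/4)-F^{-1}(1/4)>0$.

With $b=qn^{-1/3}/2$, we therefore have $P(b\le\hat h\le4b)\to1$. Part (i) gives $d(\hat F,\tilde F)=O_p(n^{-2/3})$ at $h=\hat h$. Inequality (A.2) holds pathwise for the quartic kernel, and its right side is nondecreasing in $h$. At $h=4b$ it is $o_p(1)$, because $\beta>1/2$. The proof ends as in Section A.3. $\square$

### A.5. Proof of Remark 1

Take $p=1$, $\phi=0$, errors uniform on $[-1,1]$, a kernel satisfying (C3), and $h=n^{-1/2}$. At $z=-1-h$ we have $\tilde F(z)=F_n(z)=0$.

Let $N$ count the indices $1\le t\le n$ with $Z_{t-1}\ge1/2$ and $Z_t\le-1+h$. These events are disjoint for adjacent indices and pairwise independent otherwise. Thus $\operatorname{Var}N\le\mathrm EN=\sqrt n/8$, and $N/\sqrt n\to_p1/8$.

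If $\hat\phi\ge4h$, every counted index has $\hat Z_t=Z_t-\hat\phi Z_{t-1}\le z$. Then $\hat F_n(z)\ge N/n$ and $\hat F(z)\ge N/(2n)$. The central limit theorem for the 1-dependent sequence $Z_{t-1}Z_t$ gives $\sqrt n\hat\phi\to_d\mathcal N(0,1)$, so $P(\hat\phi\ge4h)$ has a positive limit. Hence neither $d(\hat F,\tilde F)$ nor $d(\hat F_n,F_n)$ is $o_p(n^{-1/2})$. $\square$
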